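\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\newtheorem{corollary}[subsubsection]{Corollary}
\newtheorem{lemma}[subsubsection]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[subsubsection]{Example}
\newtheorem{remark}[subsubsection]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title[Limit laws of finite groups]{Limit laws of transitive permutation groups and finite matrix groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\Lambda$-distribution of a permutation group records the joint moments of the cycle counts $c_1,c_2,\ldots$ of a random element. We ask which limits occur when convergence of moments is replaced by convergence in law. For transitive groups we give the complete answer: a probability measure on sequences of non-negative integers is a limit if and only if the mean of $c_1$ is at most one, and solvable groups suffice. Thus, up to an arbitrarily small error, Kronecker's theorem on the average number of roots is the only restriction on the statistics of the factors of bounded degree of an irreducible polynomial modulo primes. We also determine the limit laws of the number of fixed points in primitive groups of affine type. Finally, we show that the limit laws of the traces of powers in finite matrix groups, not assumed irreducible, are exactly the measures invariant under complex conjugation.
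\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $g$ be a uniformly random element of a finite group $G\leq \mathrm{GL}_n(\C)$. We call the law of the sequence $(\Tr g,\Tr g^2,\ldots)$ the \emph{trace law} of $G$. If $G$ is a permutation group and $c_j(g)$ is the number of $j$-cycles of $g$, then $\Tr g^i=\sum_{j\mid i}jc_j(g)$. The same information is then carried by the law of $(c_1(g),c_2(g),\ldots)$, which we call the \emph{cycle law}. The joint moments of the trace law make up the $\Lambda$-distribution of $G$, introduced by Howe \cite{Howe}, and they are packaged in its $\sigma$-moment generating function.

In \cite{Poly} this generating function is computed for several families of finite groups, and the authors ask which sequences of matrix groups have an interesting limit \cite[\S3.2]{Poly}. Convergence there means convergence of all moments. Here we use the usual notion of probability theory, convergence in law, and we ask for the set of all possible limits.

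\begin{example}
The cycle laws of the symmetric groups converge to that of independent Poisson variables of means $1/j$ (see \cite{DS}). The same holds for $k$-transitive groups as $k\to\infty$ \cite[\S4.3]{Poly}, and here the moments converge too. For the group of maps $x\mapsto ax+b$ on $\F_p$, the cycle law tends to the point mass at $(1,0,0,\ldots)$ as $p\to\infty$, while the third moment of $c_1$ diverges.
\end{example}

For a transitive group, Burnside's lemma gives $\mathbb{E}[c_1]=1$. Its arithmetic form is Kronecker's theorem \cite{Kronecker} that an irreducible polynomial has on average one root modulo a prime (see also \cite{Serre}). By Fatou's lemma, $c_1$ has mean at most one in any limit. The closest earlier results on possible limits that we know are the following.
\begin{itemize}
\item Boston et al.\ \cite{Boston} showed that the values of the single probability $\mathbb{P}(c_1=0)$ for transitive groups are dense in $[0,1]$.
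\item Diaconis, Fulman and Guralnick \cite{DFG} classified the limit laws of $c_1$ for the primitive actions of symmetric groups. The non-trivial ones are polynomials in independent Poisson variables.
\item Moments are rigid. Larsen \cite[Theorem~4.2]{Larsen} showed that if the distribution of the trace on a compact group is a limit, in moments, of those of finite groups, then it comes from a group whose identity component is a torus. Guralnick and Tiep \cite[Theorem~1.4]{GT} showed that no finite subgroup of a classical group of degree greater than $6$ has the same eighth moment as that group.
\end{itemize}

\subsection{Contributions}
Our results make no assumption on moments, and they do not assert that moments converge.
\begin{enumerate}
\item In Theorem~\ref{thm.transitive} we determine all limits of cycle laws of transitive permutation groups. The inequality $\mathbb{E}[c_1]\leq1$ is the only condition, and every limit is already a limit for solvable groups. Corollary~\ref{cor.polynomials} translates this into a statement on factorizations of irreducible polynomials.
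\item In Theorem~\ref{thm.primitive} we determine the limit laws of $c_1$ for primitive groups of affine type, and for primitive solvable groups.
\item In Theorem~\ref{thm.matrix} we determine all limits of trace laws of finite matrix groups. For irreducible groups, we determine which rotation invariant laws with integer modulus are limit laws of $\Tr g$.
\end{enumerate}
We do not determine the full set of limits for primitive groups or for irreducible groups.

The difficulty in Theorem~\ref{thm.transitive} is that a transitive group has only one expected fixed point to distribute. If the prescribed mean of $c_1$ is one, almost none of it may be spent on rare events. We therefore have to split this fixed point, and create cycles of all other short lengths beside it, without loss. For this we construct linear groups over finite fields in which a typical element has prescribed eigenvalues. For example, almost every element can have the eigenvalue $-1$ while almost none has the eigenvalue $1$.

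Two of the devices we use are familiar. Cosets in which every element has exactly one fixed point appear in the theory of exceptional polynomials \cite{FGS}, and our use of Hilbert's Theorem~90 is the simplest case of Shintani descent.

\subsection{Organization}
Notation and standard constructions are fixed in \S\ref{s.prelim}. Permutation groups are treated in \S\ref{s.perm}, and general matrix groups in \S\ref{s.matrix}.

\section{Preliminaries}\label{s.prelim}

All groups, and all sets on which they act, are finite. Actions need not be faithful, since passing to the image changes neither the laws nor solvability. We write $\N=\{0,1,2,\ldots\}$, and $\mu_n$ for the group of $n$th roots of unity in a field.

\subsection{Laws}
A sequence of probability measures on $\N^\infty$ or $\C^\infty$ \emph{converges} if, for every $I$, the marginals on the first $I$ coordinates converge weakly. Limits are always required to be probability measures. Two laws on a countable set are \emph{within $\eps$} if their total variation distance is at most $\eps$.

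\subsection{Covers}
A \emph{cover} of a group $H$ is a surjective homomorphism $G\to H$ with solvable kernel. A \emph{random lift} of $h\in H$ is a uniform element of its preimage. Composites and fibre products of covers are covers, and a random lift of a random lift is a random lift.

\subsection{Rational functions}\label{ss.rational}
A function on $H$ is \emph{rational} if its value at $h$ depends only on the conjugacy class of the subgroup $\langle h\rangle$. A subset is rational if its indicator function is. The functions $c_j$ attached to an action are rational.

For a prime $\ell$, a function on the additive group $\F_\ell^2$ is rational exactly when it is constant on each of the $\ell+1$ punctured lines. Hence, given a law $w$ on a finite set and $\eps>0$, for every large prime $\ell$ there is a rational function from $\F_\ell^2$ to the support of $w$ whose law is within $\eps$ of $w$.

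\subsection{Affine maps}\label{ss.affine}
Let $k$ be an automorphism of an abelian group $V$, with fixed subgroup $V^k$, and let $v\in V$ be uniform. The image of $k-1$ has index $|V^k|$. So the map $x\mapsto kx+v$ has $|V^k|$ fixed points with probability $1/|V^k|$, and none otherwise. If $V^k=0$, it is conjugate to $k$ by a translation.

A primitive group is of \emph{affine type} if it is $V\rtimes K$ acting on $V$, where $V$ is an irreducible $\F_pK$-module for some prime $p$. Every such action is primitive, and every non-trivial primitive solvable group is of this type.

\subsection{Wreath products}\label{ss.wreath}
Let $G$ act transitively on $X$, and let $L$ be the stabilizer of $x_0\in X$. Choose $s_x\in G$ with $s_xx_0=x$. Let $\tilde L\to L$ be a cover with kernel $N$, and let $W$ be an $\tilde L$-set on which $N$ is transitive.

Let $\tilde G$ be the set of pairs $(g,(a_x)_{x\in X})$ such that $g\in G$ and $a_x\in\tilde L$ lifts $s_{gx}^{-1}gs_x$. It is a group under
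\[ (g,(a_x))\,(g',(a'_x))=(gg',(a_{g'x}a'_x)), \]
and it is a cover of $G$ with kernel $N^X$. It acts transitively on $X\times W$ by $(x,w)\mapsto(gx,a_xw)$.

Take a random lift of $g$. For each cycle $C$ of $g$ choose $x\in C$, and put $j=|C|$. The \emph{return element}
\[ a_C=a_{g^{j-1}x}\cdots a_{gx}a_x \]
is a random lift of $s_x^{-1}g^js_x$, and distinct cycles have independent return elements. The cycles above $C$ correspond to the cycles of $a_C$ on $W$, with lengths multiplied by $j$. Taking $\tilde L=L\times N$ gives the ordinary wreath product.

\subsection{Visible cycles}
By Linnik's theorem \cite{Linnik}, there is an absolute constant $\kappa$ such that, for every prime $r$, the least prime $q\equiv1\pmod r$ satisfies $q\leq r^\kappa$. Whenever a prime $r$ is given, $q$ denotes this prime, and we call a cycle \emph{visible} if its length is prime to $qr$. All cycles of length less than $r$ are visible.

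\section{Limit laws of permutation groups}\label{s.perm}

We state the results in \S\ref{ss.results}, give three general constructions in \S\ref{ss.tools}, and assemble them in \S\ref{ss.proofs}.

\subsection{The main results}\label{ss.results}

\begin{maintheorem}[Transitive groups]\label{thm.transitive}
For a probability measure $\nu$ on the space $\N^\infty$ of sequences $(c_1,c_2,\ldots)$, the following are equivalent.
\begin{enumerate}
\item $\nu$ is a limit of cycle laws of finite transitive permutation groups.
\item $\nu$ is a limit of cycle laws of finite solvable transitive permutation groups.
\item $\int c_1\,d\nu\leq1$.
\end{enumerate}
\end{maintheorem}

\begin{example}
Independent Poisson variables of means $1/j$ satisfy (3). So the limit law of the symmetric groups is also the limit law of a sequence of solvable transitive groups.
\end{example}

\begin{example}\label{ex.point}
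Every point mass with $c_1\in\{0,1\}$ satisfies (3). For instance, given $j\leq I$, there are solvable transitive groups in which, with probability arbitrarily close to one, a random element has exactly one $j$-cycle and no other cycle of length at most $I$.
\end{example}

For a monic irreducible $f\in\Z[x]$ and $\mathbf c\in\N^I$, let $\delta_f(\mathbf c)$ be the density of the primes modulo which $f$ has exactly $c_j$ irreducible factors of degree $j$ for each $j\leq I$.

\begin{corollary}\label{cor.polynomials}
A probability measure $\nu$ on $\N^I$ is a limit of measures $\delta_f$, with $f$ monic and irreducible of arbitrary degree, if and only if $\int c_1\,d\nu\leq1$. The polynomials may be taken solvable by radicals.
\end{corollary}

\begin{proof}
By the Chebotarev density theorem, $\delta_f$ is the law of $(c_1,\ldots,c_I)$ for the Galois group of $f$ acting on the roots. By Shafarevich's theorem \cite[Theorem~9.6.1]{NSW}, every finite solvable group is a Galois group over $\mathbb Q$. Taking an integral generator of the fixed field of a point stabilizer, we see that every solvable transitive group arises from some $f$. Now apply Theorem~\ref{thm.transitive}.
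\end{proof}

For example, there is an irreducible polynomial which has exactly one linear factor and exactly seventeen quadratic factors modulo $99\%$ of all primes.

\begin{maintheorem}[Primitive groups of affine type]\label{thm.primitive}
For a probability measure $\nu$ on $\N$, the following are equivalent.
\begin{enumerate}
\item $\nu$ is a limit of laws of $c_1$ for finite primitive groups of affine type.
\item $\nu$ is a limit of laws of $c_1$ for non-trivial finite primitive solvable groups.
\item $\nu$ has mean at most one and is supported on $\{0,1,p,p^2,\ldots\}$ for some prime $p$.
\end{enumerate}
\end{maintheorem}

\subsection{Tools}\label{ss.tools}

The first construction is a switch. It has one fixed point or none, according to an arbitrary rational condition, and it has no other visible cycle.

\begin{lemma}\label{lem.switch}
Let $E$ be a rational subset of a group $H$, and let $\eps>0$. There is a $D$ such that, for every prime $r\geq D$, there are a cover $G\to H$ and a $G$-set $W$ with the following properties. The kernel is transitive on $W$, and $|W|\leq r^D$. For every $h\in H$, with probability at least $1-\eps$, a random lift of $h$
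\begin{enumerate}
\item has exactly one visible cycle, which is a fixed point, if $h\in E$;
\item has no visible cycle, if $h\notin E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=2|H|$ and $H'=H\times(\Z/M)^d$. We take $d$ so large that a uniform element of $(\Z/M)^d$ has order $M$ with probability at least $1-\eps/2$. Let $S$ be the set of elements of order $M$ in $H'$ whose first coordinate is not in $E$.

Let $W$ be the $\F_q$-vector space with basis $e_{x,s}$, for $(x,s)\in H'\times S$. Let $T=\mu_r^{H'}$, where $\mu_r\leq\F_q^\times$, and let $H'$ permute the coordinates of $T$ by left translation. Then $T\rtimes H'$ acts linearly on $W$ by
\[ t\,e_{x,s}=t_xt_{xs}^{-1}e_{x,s},\qquad h'e_{x,s}=e_{h'x,s}. \]
Let $G=W\rtimes(T\rtimes H')$ act on $W$ by affine maps. This is a cover of $H$ with transitive kernel, and $|W|\leq r^{\kappa|H'|^2}$.

A random lift of $h$ acts as $g(w)=kw+v$ with $k=th'$. Here $v$ and $t$ are uniform and $h'$ is a random lift of $h$, all independent. Fix $h'$ and assume it has order $M$. Then $k^M=\tau\in T$, where
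\[ \tau_x=\prod_{y\in\langle h'\rangle x}t_y. \]
These products are uniform in $\mu_r$, and independent for distinct cosets.

Suppose that $h\in E$. We claim that $xs\notin\langle h'\rangle x$ for all $(x,s)\in H'\times S$. Otherwise $xsx^{-1}$, having order $M$, would generate $\langle h'\rangle$. Then the first coordinate of $s$ would lie in $E$ by rationality, which is false. So each $\tau_x\tau_{xs}^{-1}$ is uniform in $\mu_r$, and with probability at least $1-|H'|^2/r$ none of them is $1$. In that case $W^k=0$, so $g$ is conjugate to $k$. If $k^jw=w\neq0$, then $\tau^jw=w$, and hence $r\mid j$. This gives (1).

Suppose that $h\notin E$, so that $h'\in S$. Since $\tau_1=\tau_{h'}$, the non-zero vector $\sum_{i=0}^{M-1}k^ie_{1,h'}$ is fixed by $k$. So there is a non-zero linear form $\lambda$ with $\lambda\circ k=\lambda$, and
\[ \lambda(g^jw)=\lambda(w)+j\lambda(v). \]
With probability $1-1/q$ we have $\lambda(v)\neq0$, and then every cycle has length divisible by $q$. This gives (2).

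It suffices to take $D\geq\max(\kappa,2/\eps)|H'|^2$.
\end{proof}

The second construction deletes cycles at will while preserving transitivity.

\begin{lemma}\label{lem.select}
Let $G$ act transitively on $X$. Let $m_j\colon G\to\N$, for $j\geq1$, be rational functions with $m_j\leq c_j$, and let $\eps>0$. There is a $D$ such that, for every prime $r\geq D$, there are a cover $\tilde G\to G$ and a transitive $\tilde G$-set $Y$ with $|Y|\leq r^D$ and the following property. For every $g\in G$, with probability at least $1-\eps$, a random lift of $g$ has exactly $m_j(g)$ visible cycles of length $j$ for all $j$.
\end{lemma}

\begin{proof}
We will place a switch above each point of $X$. Above a $j$-cycle the switch only sees the $j$th power of the group element. We therefore first pass to a cover in which this power determines $\langle g\rangle$ and an ordering of its cycles.

Let $\ell>|G|$ be a prime, and fix a total order on $\mathbb P^1(\F_\ell)$. Let $B$ be the group of functions $G\to\F_\ell^2$, with $G$ acting by left translation. Let $G'=B\rtimes G$ act on $X$ through $G$, and fix $x_0\in X$.

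For $u\in G'$ put $\beta_u=u^{|G|}\in B$. Call $u$ \emph{readable} if $\beta_u$ vanishes nowhere and the non-empty fibres of
\[ G\to\mathbb P^1(\F_\ell),\qquad y\mapsto[\beta_u(y)] \]
are the cosets $Zy$ of a cyclic subgroup $Z\leq G$. In this case give each $Z$-orbit $O\subseteq X$ the rank
\[ \min\{[\beta_u(y)]: yx_0\in O\}. \]
Distinct orbits have distinct ranks. Choose a generator $z$ of $Z$. Let $\Sigma(u)\subseteq X$ be the union, over all $j$, of the $m_j(z)$ orbits of size $j$ of lowest rank. This does not depend on $z$. If $u$ is not readable, put $\Sigma(u)=\emptyset$.

Conjugating $u$ by $\gamma\in G'$ translates $\beta_u$ by the image of $\gamma$ in $G$. Also $\beta_{u^j}=j\beta_u$. Since the $m_j$ are rational, it follows that
\begin{equation}\label{eq.sigma}
\Sigma(\gamma u\gamma^{-1})=\gamma\Sigma(u),\qquad \Sigma(u^j)=\Sigma(u)\quad\text{if }\ell\nmid j.
\end{equation}
Moreover $\Sigma(u)$ depends only on $\langle\beta_u\rangle$, and hence only on $\langle u\rangle$. Let $L\leq G'$ be the stabilizer of $x_0$. Then
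\[ E=\{u\in L: x_0\in\Sigma(u)\} \]
is a rational subset of $L$.

Let $u=bg$ be a random lift of $g$ to $G'$. Then
\[ \beta_u(y)=[G:\langle g\rangle]\sum_{y'\in\langle g\rangle y}b(y'). \]
These vectors are uniform, and independent for distinct cosets. So we can fix $\ell$ so large that, for every $g$, with probability at least $1-\eps/2$ the element $u$ is readable with $Z=\langle g\rangle$. Then $\Sigma(u)$ consists of exactly $m_j(g)$ cycles of $g$ of length $j$, for each $j$.

Apply Lemma~\ref{lem.switch} to $E\subseteq L$ with error $\eps/(2|X|)$. Then apply \S\ref{ss.wreath} to $G'$, to obtain $\tilde G$ acting on $Y=X\times W$. After enlarging $D$, we have $|Y|\leq r^D$ and $r>|X|$.

Let $C$ be a cycle of $u$ through $x$, of length $j$. As $j\leq|G|<\ell$, equation \eqref{eq.sigma} shows that $s_x^{-1}u^js_x\in E$ if and only if $x\in\Sigma(u)$. So, outside an event of probability at most $\eps/2$, each cycle in $\Sigma(u)$ has exactly one visible cycle above it, of the same length, and the other cycles have none.
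\end{proof}

The third construction converts the visible cycles, and only these, into eigenvalues.

\begin{lemma}\label{lem.linear}
Let $Y$ be a $G$-set, and let $p<r$ be primes. There are a cover $K\to G$ and an $\F_pK$-module $V$, irreducible if $Y$ is transitive, with the following property. For every $g\in G$, with probability at least $1-2/r-4|Y|2^{-r}$, a random lift $k$ of $g$ satisfies
\[ \dim\ker(k-\zeta)=\#\{\text{visible cycles $C$ of $g$ with }\zeta^{|C|}=1\} \]
for all $\zeta\in\F_p^\times$.
\end{lemma}

\begin{proof}
Put $f=qr$ and $F=\F_{p^f}$. Let $F^1$ be the kernel of the norm $F^\times\to\F_p^\times$. Let
\[ K=(F^1)^Y\rtimes\bigl(G\times\mathrm{Gal}(F/\F_p)\bigr),\qquad V=F^Y, \]
where $k=t\cdot(g,\sigma)$ acts by $(kv)_{gy}=t_{gy}\sigma(v_y)$.

The group $F^1$ has order at least $p^{f-1}$, so it lies in no proper subfield of $F$. Hence the coordinate subspaces of $V$ are irreducible and pairwise non-isomorphic as modules for $(F^1)^Y$. If $G$ permutes them transitively, then $V$ is irreducible.

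With probability at least $1-2/r$, the element $\sigma$ generates the Galois group. Assume that it does. The operator $k$ preserves the subspace $F^C$ for each cycle $C$ of $g$. Put $j=|C|$ and choose $y\in C$. Then $(k^jv)_y=a\sigma^j(v_y)$, where $a$ is uniform in $F^1$. The map $v\mapsto v_y$ identifies the $\zeta$-eigenspace of $k$ on $F^C$ with the set of solutions $x\in F$ of
\begin{equation}\label{eq.hilbert}
a\sigma^j(x)=\zeta^jx.
\end{equation}
The fixed field of $\sigma^j$ is $\F_{p^e}$, where $e=\gcd(j,f)$. By Hilbert's Theorem~90, equation \eqref{eq.hilbert} has a non-zero solution if and only if
\begin{equation}\label{eq.norm}
N_{F/\F_{p^e}}(a)=\zeta^{jf/e},
\end{equation}
and the solutions then form a line over $\F_{p^e}$.

If $C$ is visible, then $e=1$ and the left side of \eqref{eq.norm} is $1$. Since $f$ is prime to $p-1$, the eigenspace has dimension one if $\zeta^j=1$, and zero otherwise.

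If $C$ is not visible, then $e\geq r$. The left side of \eqref{eq.norm} is now uniform in a group of order $(p^e-1)/(p-1)$. So the probability that \eqref{eq.norm} holds for some $\zeta$ is at most
\[ \frac{(p-1)^2}{p^e-1}\leq p^{2-e}\leq 2^{2-r}. \]
Summing over the cycles completes the proof.
\end{proof}

\begin{remark}\label{rem.size}
In Lemmas~\ref{lem.switch} and \ref{lem.select} the exponent $D$ does not depend on $r$. So when Lemma~\ref{lem.linear} is applied to the sets they produce, with the same $r$, its error tends to zero as $r\to\infty$.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm.transitive} and \ref{thm.primitive}}\label{ss.proofs}

We begin by prescribing the size of the fixed space.

\begin{lemma}\label{lem.fixed}
Let $w$ be a finitely supported law on the positive integers, and let $\eps>0$. There is a solvable group $K$ acting on an abelian group $V$ such that the law of $|V^k|$, for uniform $k\in K$, is within $\eps$ of $w$. If $w$ is supported on the powers $1,p,p^2,\ldots$ of a prime $p$, then $V$ may be taken to be an irreducible $\F_pK$-module.
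\end{lemma}

\begin{proof}
By \S\ref{ss.rational}, there is a rational function $m$ from some $\F_\ell^2$ to the support of $w$ whose law is within $\eps/2$ of $w$. Fix a prime $p$, and let $d(b)$ be the exponent of $p$ in $m(b)$.

Let $G=\F_\ell^2\times\F_2^n$ act on $X=\F_2^n$ by translation through the second factor, with $2^{n-1}\geq\max d$. If $x\neq0$, the element $(b,x)$ has $2^{n-1}$ cycles of length two. Define $m_2(b,x)=d(b)$ for $x\neq0$ and $m_2(b,0)=0$, and put $m_j=0$ for $j\neq2$. Apply Lemma~\ref{lem.select}, and then Lemma~\ref{lem.linear} with $\zeta=1$.

We obtain a cover $K_p\to\F_\ell^2$ and an irreducible $\F_pK_p$-module $V_p$. Choose first $n$ large, then the error in Lemma~\ref{lem.select} small, and then $r$ large (Remark~\ref{rem.size}). For every $b$, a random lift $k$ of $b$ then has $\dim V_p^k=d(b)$ with probability as close to one as we wish.

This proves the last assertion. In general, let $p$ run over the primes dividing some element of the support of $w$. Take for $K$ the fibre product of the $K_p$ over $\F_\ell^2$, and take $V=\bigoplus_pV_p$.
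\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.primitive}]
By \S\ref{ss.affine}, (2) implies (1). Assume (1). The mean of $\nu$ is at most one by Burnside's lemma and Fatou's lemma. In an affine group in characteristic $p$, the number of fixed points is zero or a power of $p$. Along a subsequence, $p$ is constant or tends to infinity, and in the second case $\nu$ is supported on $\{0,1\}$. So (3) holds.

Assume (3). After moving a small mass to $0$, we may assume that $\nu$ has finite support. Put $w(p^d)=p^d\nu(p^d)$ for $d\geq0$. These numbers have sum at most one. Assign the remaining mass to one large power $p^n$, and apply Lemma~\ref{lem.fixed}. The group $V\rtimes K$ is solvable and acts primitively on $V$. By \S\ref{ss.affine}, its law of $c_1$ is within $\eps+p^{-n}$ of $\nu$.
\end{proof}

Next we create cycles of all short lengths without disturbing the fixed point.

\begin{lemma}\label{lem.many}
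Let $I,n\geq2$ and $\eps>0$. There is a solvable transitive group in which, with probability at least $1-\eps$, we have $c_1=1$ and $c_j\geq n$ for all $2\leq j\leq I$.
\end{lemma}

\begin{proof}
Choose a prime $p>nI$ with $p\equiv1\pmod{I!}$. Choose an integer $t$ with $I(1-1/I)^t\leq\eps/2$.

Fix $j$ with $2\leq j\leq I$. Let $H=\mu_j\leq\F_p^\times$, and let $E$ be its set of generators. Apply Lemma~\ref{lem.switch}, and then Lemma~\ref{lem.linear} to the resulting set, with $r$ large. We obtain a cover $K_j\to\mu_j$ and an $\F_pK_j$-module $V_j$ such that the following holds for a random lift $k$ of any $h$, with probability at least $1-\eps/(2tI)$. The set of eigenvalues of $k$ in $\F_p$ is $\{1\}$ if $h\in E$, and is empty otherwise.

Now twist $V_j$ by the character $K_j\to\mu_j$. The set of eigenvalues in $\F_p$ becomes $\{h\}$ if $h\in E$, and stays empty otherwise. In neither case does it contain $1$.

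Let $K=\prod_{j=2}^IK_j^t$ act on the direct sum $V=\bigoplus_{j=2}^IV_j^t$ of the twisted modules. A uniform element of $\mu_j$ is a generator with probability at least $1/I$. So, with probability at least $1-\eps$, a uniform $k\in K$ has $V^k=0$ and has an eigenvalue of order $j$ in $\F_p$ for every $2\leq j\leq I$.

In that case every map $x\mapsto kx+v$ is conjugate to $k$. It has one fixed point, and an eigenline supplies $(p-1)/j\geq n$ cycles of length $j$. So $V\rtimes K$ acting on $V$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.transitive}]
Clearly (2) implies (1), and (1) implies (3) by Burnside's lemma and Fatou's lemma. Assume (3), and fix $I\geq2$ and $\eps>0$. We construct a solvable transitive group for which the law of $(c_1,\ldots,c_I)$ is within $O(\eps)$ of the marginal of $\nu$, with an absolute implied constant. A diagonal sequence then gives (2).

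We now write $\nu$ for this marginal. Moving mass at most $\eps$ to the origin preserves (3). So we may assume that $\nu$ is supported on $\{0,\ldots,n\}^I$ for some $n\geq2$. Let $\nu_1$ be its first marginal.

\medskip\noindent\emph{Step 1: fixed points.}
Define a law $w$ on $\{1,\ldots,n\}$ by
\[ w(m)=m\nu_1(m)\quad(m\geq2),\qquad w(1)=1-\sum_{m\geq2}m\nu_1(m). \]
By (3), we have $w(1)\geq\nu_1(1)$. Let $\nu'$ be the law on $\N$ with $\nu'(m)=w(m)/m$ for $m\geq1$. It is obtained from $\nu_1$ by moving some mass from $0$ to $1$.

Apply Lemma~\ref{lem.fixed} to $w$, and let $G_1=V\rtimes K$ act on $X_1=V$. By \S\ref{ss.affine}, its law of $c_1$ is within $\eps$ of $\nu'$.

\medskip\noindent\emph{Step 2: a supply of longer cycles.}
Let $G_0$ act on $X_0$ as in Lemma~\ref{lem.many}, with a large integer $n'$ in place of $n$. Let $G_2=G_1^{X_0}\rtimes G_0$ act on $X=X_0\times X_1$. This group is solvable and transitive. The return elements of \S\ref{ss.wreath} are independent and uniform in $G_1$.

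With probability at least $1-\eps$, there is exactly one fixed point in $X_0$ and there are at least $n'$ cycles of each length $2,\ldots,I$. The fixed points in $X$ are then those of a single return element. So the law of $c_1$ on $X$ is within $2\eps$ of $\nu'$.

Each $j$-cycle in $X_0$ has a $j$-cycle above it with probability at least $1/|G_1|$, independently of the others. Hence, for $n'$ large enough, with probability at least $1-2\eps$ we have
\begin{equation}\label{eq.supply}
c_j\geq n\quad\text{on $X$, for all }2\leq j\leq I.
\end{equation}

\medskip\noindent\emph{Step 3: deleting the excess.}
By the description of $\nu'$ in Step 1, there is a random vector $(N,A_1,\ldots,A_I)$ such that $N$ has law $\nu'$, the vector $(A_1,\ldots,A_I)$ has law $\nu$, and $A_1\leq N$. Take a large prime $\ell$. For each $m$ in the support of $\nu'$, apply \S\ref{ss.rational} to the conditional law of $(A_1,\ldots,A_I)$ given $N=m$. This gives a rational function $\Phi_m$ on $\F_\ell^2$, with values in the support of that law and with law within $\eps$ of it.

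Let $G=G_2\times\F_\ell^2$ act on $X$ through $G_2$. Put
\[ (m_1,\ldots,m_I)(g,b)=\Phi_{c_1(g)}(b) \]
if $c_1(g)$ lies in the support of $\nu'$ and $g$ satisfies \eqref{eq.supply}. Otherwise let this vector be zero. Put $m_j=0$ for $j>I$. The functions $m_j$ are rational and satisfy $m_j\leq c_j$. The law of $(m_1,\ldots,m_I)$ is within $O(\eps)$ of $\nu$.

Apply Lemma~\ref{lem.select} with $r>I$. The group $\tilde G$ is solvable and transitive on $Y$, and all cycles of length at most $I$ are visible. So $(c_1,\ldots,c_I)=(m_1,\ldots,m_I)$ on $Y$ with probability at least $1-\eps$.
\end{proof}

\begin{remark}
The covers in Lemmas~\ref{lem.switch}, \ref{lem.select} and \ref{lem.linear} have kernels of derived length at most $3$, $4$ and $2$. Apart from products and fibre products, they are used a bounded number of times. So the groups in Theorem~\ref{thm.transitive}-(2) may be taken to have derived length bounded by an absolute constant.
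\end{remark}

\section{Limit laws of matrix groups}\label{s.matrix}

We now apply the results of \S\ref{s.perm} to arbitrary finite matrix groups. Since $\Tr g^{-i}=\overline{\Tr g^i}$, every trace law is invariant under simultaneous complex conjugation of the coordinates.

\subsection{The main result}

\begin{maintheorem}[Finite matrix groups]\label{thm.matrix}\hfill
\begin{enumerate}
\item A probability measure on $\C^\infty$ is a limit of trace laws of finite matrix groups if and only if it is invariant under simultaneous complex conjugation.
\item Let $\nu$ be a rotation invariant probability measure on $\C$ under which $|z|$ is almost surely an integer. Then $\nu$ is a limit of laws of $\Tr g$ for finite irreducible matrix groups if and only if $\int|z|^2\,d\nu\leq1$.
\end{enumerate}
In both parts, solvable groups suffice.
\end{maintheorem}

Give the unit circle its uniform probability measure. Call a measurable function $\phi$ on it \emph{symmetric} if $\phi(\bar u)=\overline{\phi(u)}$ almost everywhere. The following is a standard kind of consequence of Fekete's work.

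\begin{lemma}\label{lem.fekete}
Every symmetric function with values in $\C$ is a limit in measure of elements of $\Z[u,u^{-1}]$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the closure in measure of $\Z[u,u^{-1}]$. It is a ring. By Fekete's theorem \cite{Fekete}, on any compact interval of length less than $4$ there is a non-zero $P\in\Z[x]$ with $|P|<1$. Take the interval $[-2+\eta,2-\eta]$ with $\eta$ small. Then $P(u+u^{-1})^2$ lies in $(0,1)$ outside a set of small measure.

On $(0,1)$ the iterates of $x\mapsto2x(1-x)$ converge to $1/2$. Hence $1/2\in\mathcal R$. So $\mathcal R$ contains the dyadic rationals, all real constants, and therefore $\mathbb R[u,u^{-1}]$. A bounded symmetric function has real Fourier coefficients, so it lies in $\mathcal R$. The general case follows by truncation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.matrix}-(1)]
Necessity was noted above. Conversely, let $\nu$ be invariant, and fix $I$. Choose a measurable map from the upper half circle to $\C^I$ whose law is the marginal of $\nu$. Extend it to a symmetric map $(\Phi_1,\ldots,\Phi_I)$ on the circle. By invariance, the extension has the same law.

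Define symmetric functions $\phi_1,\ldots,\phi_I$ recursively by
\[ \sum_{j\mid i}j\,\phi_j(u^{i/j})=\Phi_i(u). \]
By Lemma~\ref{lem.fekete}, we can approximate each $\phi_j$ in measure by some $f_j\in\Z[u,u^{-1}]$. Power maps preserve the measure on the circle, so
\[ F_i(u)=\sum_{j\mid i}j\,f_j(u^{i/j}) \]
approximates $\Phi_i$ in measure. The $F_i$ are continuous. So for a large prime $\ell>I$ and uniform $u\in\mu_\ell$, the law of $(F_1(u),\ldots,F_I(u))$ is as close as we wish to the marginal of $\nu$.

Put $M=I!$, and write $f_j(z^{M/j})$ as the difference of the characters of two representations $A_j$ and $B_j$ of $\mu_\ell$. Let $R_j$ be the permutation representation of a solvable group as in Example~\ref{ex.point}. With probability close to one, for all $i\leq I$, the trace of $g^i$ on $R_j$ is $j$ if $j\mid i$ and is zero otherwise. Let $N$ be the sum of the non-trivial characters of a second cyclic group of order $\ell$. Every non-identity element has trace $-1$ on $N$.

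Let the direct product of all these groups act on
\[ \bigoplus_{j=1}^IR_j\otimes\bigl(A_j\oplus(N\otimes B_j)\bigr). \]
Let $g$ be a random element, with component $z\in\mu_\ell$. With probability close to one,
\[ \Tr g^i=\sum_{j\mid i}j\,f_j(z^{iM/j})=F_i(z^M)\qquad\text{for all }i\leq I. \]
Since $z^M$ is uniform in $\mu_\ell$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.matrix}-(2)]
An irreducible group has $\mathbb E[|\Tr g|^2]=1$, so the condition is necessary by Fatou's lemma.

Conversely, after moving a small mass to $0$, we may assume that $|z|$ is bounded. Put $w(m)=m^2\nu(|z|=m)$ for $m\geq1$, and assign the remaining mass to one large integer. Take $K$ and $V$ from Lemma~\ref{lem.fixed}, and let $n$ be a large multiple of $|V|$. On the space with basis $e_x$, for $x\in V$, consider the operators
\[ e_x\mapsto\zeta\,\psi(x)\,e_{kx+v},\qquad \zeta\in\mu_n,\quad\psi\in\widehat V,\quad v\in V,\quad k\in K. \]
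They form a finite solvable group, and uniform parameters give a uniform element. The group is irreducible, because the characters $\psi$ span the diagonal matrices and the translations are transitive.

The trace is $\zeta\sum\psi(x)$, summed over the solutions of $kx+v=x$. Given $k$, these solutions form a coset of $V^k$ with probability $1/|V^k|$, and otherwise there are none. Independently, $\psi$ is trivial on $V^k$ with probability $1/|V^k|$. So the trace has modulus $|V^k|$ with probability $|V^k|^{-2}$, and is zero otherwise. Thus the law of its modulus is close to that of $|z|$ under $\nu$. Its law is also invariant under $\mu_n$, and the result follows on letting $n$ grow.
\end{proof}

\subsection{Examples}

\begin{example}
As $n\to\infty$, the traces of powers on $\mathrm O(n)$ converge to independent real Gaussian variables \cite{DS}. This is the law with $\sigma$-moment generating function $\mathrm{Exp}_\sigma(h_2)$ \cite{Howe,Poly}. By Theorem~\ref{thm.matrix}-(1), it is a limit of trace laws of finite solvable groups. So is the trace law of every compact matrix group. Compare the results of \cite{Larsen,GT} on moments, recalled in the introduction.
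\end{example}

\begin{example}
The restriction on the modulus in Theorem~\ref{thm.matrix}-(2) cannot simply be dropped. By a theorem of Thompson \cite[Problem~3.15]{Isaacs}, an irreducible character of a finite group is zero or a root of unity on at least a third of the group. So every limit law of $\Tr g$ for finite irreducible groups gives mass at least $1/3$ to the closed set where $|z|\in\{0,1\}$. In particular, the standard complex Gaussian is not such a limit.
\end{example}

\end{document}
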